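# Memory Limits for Minimax Multiple-Model Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many state variables a recursive estimator needs to stay close to the minimax gain from disturbances to point-wise prediction error, when the plant is one of $M\ge2$ linear models of order $n\ge2$. The known optimal estimator, a bank of Kalman filters with running costs, uses $M(n+1)$. For estimators with continuous updates, we show that having fewer than $\lfloor M/2\rfloor(n-1)$ variables can cost an arbitrarily large factor in gain, already with two outputs and a fixed horizon. Conversely, $\frac12(M+1)(n+1)+4M$ variables always keep this factor below a bound that is independent of the model matrices, although exponential in the horizon. If memory is limited at one time only, the bound is also independent of the horizon. For linear updates with an arbitrary readout, the threshold lies between $M(M-1)(n-1)$ and $M(M-1)n$.

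## 1 Introduction

A multiple-model estimator runs one filter for every candidate model and combines the results. Its size grows with the number of candidates, which is large when the candidates come from gridding a parameter set.

For worst-case disturbances, the achievable performance is fairly well understood. Kjellqvist and Rantzer [2] constructed a minimax optimal estimator from a bank of Kalman filters. Kjellqvist [1] adapted it to state prediction and bounded its performance level through interactions between *pairs* of models.

This article asks how much of the bank is needed to come close to that level. The answer is also governed by pairs. Information that only one model cares about can be discarded at a bounded price, whereas information shared by two models can be indispensable. As a result, about half of the bank is needed in the worst case.

### 1.1 Contributions

Call the ratio between an estimator's gain and the optimal gain its *loss*.

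- We construct two-output model sets on which every continuous estimator with fewer than $\lfloor M/2\rfloor(n-1)$ state variables has arbitrarily large loss at a fixed horizon. A variant has stable models and the stationary initialization of [1]. It requires $\lfloor M/2\rfloor(n-4)$ variables when gains are maximized over all horizons.
- We show that the coefficient $1/2$ is sharp, by constructing an estimator with $\frac12Mn+O(M+n)$ variables whose loss is bounded in terms of $M$, $n$ and the horizon.
- We show that with linear updates the threshold is $M(M-1)n$, up to a factor $1-1/n$. The running costs in the bank therefore save a factor of about $M$ in memory.

### 1.2 Background

Filter banks go back to Magill [5]. In supervisory control, Morse [6] used *state sharing* to generate all the candidate estimates from one system whose order is independent of the number of models. Minimax adaptive control with full state measurements also admits a statistic of fixed size [4], while the output-feedback theory uses one observer per model [3]. Our lower bounds show that, in the estimation problem, no continuous scheme of order independent of $M$ has a loss that is bounded uniformly over model sets.

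Recent lower bounds on filter size concern combinations of fixed linear filters in online prediction [11] and exact differentiable realizations of a given filter [12]. We know of no earlier lower bound on the order of all continuous, nearly minimax, multiple-model estimators.

Two of our tools are borrowed. Building an estimator for a union of convex sets from one linear estimator per pair is an idea from statistics; see Cai and Low [7] and Juditsky and Nemirovski [8, 9]. Theorem 4(i) is a recursive version of it. Using the Borsuk–Ulam theorem against continuous encoders follows DeVore, Howard and Micchelli [10]. In addition, our main examples are built from the sign-ambiguous pairs in [1, Section 4].

### 1.3 Outline

Section 2 fixes notation, and Section 3 states the problem and the results. Section 4 presents the model sets behind the lower bounds. Section 5 concludes. All proofs are in the appendix.

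## 2 Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, $|x|_A^2=x^\top Ax$, and $a_+=\max\{a,0\}$. A *record* is a sequence of measurements $y_{[0:t]}=(y_0,\dots,y_t)$. A matrix is stable if its eigenvalues lie in the open unit disc. In the appendix, the constants hidden in $O(\cdot)$ and $\gtrsim$ depend only on $M$ and $n$.

## 3 Minimax memory limits

### 3.1 Problem statement

The system is
$$x_{t+1}=F_ix_t+w_t,\qquad y_t=H_ix_t+v_t,\qquad 0\le t\le N-1,\tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and a fixed, unknown index $i\in\{1,\dots,M\}$, where $M\ge2$. Each model has positive definite weights $P_{0,i},Q_i,R_i$. We speak of *unit weights* if they are all identity matrices. A *run* is a solution of (1), and its *energy* is
$$E=|x_0|^2_{P_{0,i}^{-1}}+\sum_{t=0}^{N-1}\Big(|w_t|^2_{Q_i^{-1}}+|v_t|^2_{R_i^{-1}}\Big).$$

The gain $\gamma_N(\mu)$ of an estimator $\hat x_N=\mu(y_{[0:N-1]})$ is the smallest $\gamma\in[0,\infty]$ such that $|x_N-\hat x_N|\le\gamma\sqrt E$ for all runs of all models. The optimal level is $\gamma_N^\star=\inf_\mu\gamma_N(\mu)$. This is the level of [1] with zero initial estimates and with $P_{0,i}$ read as a covariance, as in the recursions there. The *loss* is $\gamma_N(\mu)/\gamma_N^\star$.

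We consider recursive estimators
$$\xi_0=0,\qquad \xi_{t+1}=f_t(\xi_t,y_t),\qquad \hat x_t=g_t(\xi_t),\qquad \xi_t\in\mathbb R^{d_t}.$$
The estimator is *continuous* if every $f_t$ is continuous, and it has *linear memory* if every $f_t$ is linear. The readouts $g_t$ are arbitrary. All maps may depend on time and on the model set, so $d_t$ counts only data-dependent variables. Some regularity is needed, since otherwise one real number could encode the whole record.

### 3.2 Forward recursions

For each model, put $\tilde R_{t,i}=R_i+H_iP_{t,i}H_i^\top$ and $K_{t,i}=F_iP_{t,i}H_i^\top\tilde R_{t,i}^{-1}$. Starting from $\breve x_{0,i}=0$ and $c_{0,i}=0$, let
$$\begin{aligned}
P_{t+1,i}&=(F_i-K_{t,i}H_i)P_{t,i}(F_i-K_{t,i}H_i)^\top+Q_i+K_{t,i}R_iK_{t,i}^\top,\\
\breve x_{t+1,i}&=F_i\breve x_{t,i}+K_{t,i}(y_t-H_i\breve x_{t,i}),\\
c_{t+1,i}&=c_{t,i}+|y_t-H_i\breve x_{t,i}|^2_{\tilde R_{t,i}^{-1}}.
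\end{aligned}\tag{2}$$
The least energy of a run of model $i$ that produces $y_{[0:t-1]}$ and ends in $x_t=x$ is
$$|x-\breve x_{t,i}|^2_{P_{t,i}^{-1}}+c_{t,i};\tag{3}$$
see [1, 2]. The variables $(\breve x_{t,i},c_{t,i})_{i=1}^M$ therefore give a continuous estimator with $d_t=M(n+1)$ and loss one.

### 3.3 Continuous estimators

In the first theorem, $\mathcal T$ is the set of times at which memory is limited.

**Theorem 1 (Sufficient order).** *Let $\kappa=1+M\sqrt{n+1}$. For every model set and every $\mathcal T\subseteq\{1,2,\dots\}$ there is a continuous estimator $\mu$ such that*
$$d_t\le\tfrac12(M+1)(n+1)+4M\quad\text{for all }t\in\mathcal T,$$
$$\gamma_N(\mu)\le9\,\kappa^{|\mathcal T\cap[1,N]|}\,\gamma_N^\star\quad\text{for all }N\ge1.$$

Limiting the memory at all times thus gives loss at most $9\kappa^N$, and limiting it once gives loss at most $9\kappa$. The main result says that with slightly less memory no such bound exists, even if the limit applies only once.

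**Theorem 2 (Necessary order).** *Let $n\ge2$, $D=\lfloor M/2\rfloor(n-1)$ and $N=(M+3)(n-1)$. For every $C>0$ there is a set of $M$ models of order $n$, with two outputs and unit weights, on which every continuous estimator with $d_D<D$ satisfies*
$$\gamma_N(\mu)\ge C\gamma_N^\star.$$

The models in Theorem 2 are unstable. If the estimator must perform at all horizons, nearly the same bound holds for stable models.

**Theorem 3 (Stable models).** *Let $n\ge5$ and $D=\lfloor M/2\rfloor(n-4)$. For every $C>0$ there is a set of $M$ stable models of order $n$, with two outputs, $Q_i=I$, $R_i=I$ and $P_{0,i}$ the stationary solution of (2), such that $\sup_N\gamma_N^\star<\infty$ and*
$$\sup_N\gamma_N(\mu)\ge C\sup_N\gamma_N^\star$$
*for every continuous estimator that has $d_\tau<D$ at some time $\tau\ge D$.*

**Remark 1.** There is a counterpart without continuity. The model set in Theorem 2 can be chosen so that, whenever $\xi_D$ takes at most $2^B$ values, some run with $E\le1$ has $|x_N-\hat x_N|\ge C\,2^{-B/D}\gamma_N^\star$.

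### 3.4 Estimators with linear memory

The costs $c_{t,i}$ are the only variables in (2) that depend nonlinearly on the data. Without nonlinear memory, one needs essentially one filter for each pair of models.

**Theorem 4 (Linear memory).**

*(i) Every model set admits an estimator with linear memory, $d_t=M(M-1)n$, and loss at most $3\sqrt2$ at every horizon.*

*(ii) Let $n\ge2$ and $D=M(M-1)(n-1)$. There is $N_0=N_0(M,n)$ with the following property. For every $C>0$ there is a set of $M$ stable models of order $n$, with two outputs and unit weights, on which every estimator with linear memory and $d_D<D$ has loss at least $C$ at some horizon $N\le N_0$.*

To summarize, let $d^\star(M,n)$ be the least $d$ for which there are numbers $C(M,n,N)$ such that every model set admits a continuous estimator with $d_t\le d$ for all $t$ and loss at most $C(M,n,N)$ for all $N$. Define $d^\star_{\rm lin}(M,n)$ likewise for linear memory. Theorems 1, 2 and 4 give the following.

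**Corollary 1.** *For $M,n\ge2$,*
$$\lfloor M/2\rfloor(n-1)\le d^\star(M,n)\le\tfrac12(M+1)(n+1)+4M,$$
$$M(M-1)(n-1)\le d^\star_{\rm lin}(M,n)\le M(M-1)n.$$

## 4 Examples

Put $p=n-1$, $b=(0,\dots,0,1)^\top\in\mathbb R^p$ and $h=(1,0,\dots,0)$. For a monic polynomial $a_k$ of degree $p$, let $A_k$ be its companion matrix with ones on the superdiagonal, so that $h(qI-A_k)^{-1}b=1/a_k(q)$. For a scale $\Lambda\ge1$, define
$$F_k=\begin{bmatrix}0&0\\ \Lambda b&A_k\end{bmatrix}.$$
Write $x_t=(u_t,\Lambda z_t)$ with $u_t$ scalar, and partition $w_t$ accordingly. Then
$$u_{t+1}=w_t^{(1)},\qquad z_{t+1}=A_kz_t+bu_t+w_t^{(2)}/\Lambda.\tag{4}$$
In all examples the first output is an accurate measurement of $u_t$,
$$y_t^{(1)}=\Lambda u_t+v_t^{(1)}.\tag{5}$$
Table 1 gives the polynomials and the second output.

| Family | $a_k(q)$ | $y_t^{(2)}-v_t^{(2)}$ | Used in |
|---|---|---|---|
| I | $q^p-k\lambda$ | $\sigma hz_t$ | Theorem 2 |
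| II | $(q^2-2\rho q\cos\theta_k+\rho^2)^\nu(q-\frac12\cos\theta_k)^{p-2\nu}$ | $\sigma hz_t$ | Theorem 3 |
| III | $q^p-\alpha_k$ | $\Lambda(2\alpha_ku_t+hz_t)$ | Theorem 4 |

*Table 1. Here $\sigma=\pm1$, $\lambda\ge1$, $\frac12\le\rho<1$, $\nu=\lfloor p/2\rfloor$, $\theta_k=k\pi/(M+1)$ and $\alpha_k=k/(2M)$.*

In Families I and II the models are the first $M$ pairs $(k,\sigma)$ in the list $(1,+),(1,-),(2,+),(2,-),\dots$. The second output separates different values of $k$, but it reveals $z_t$ only up to sign. An estimator with enough memory resolves the sign by passing the first output through $1/a_k$. It must do so for every $k$ at once, because the disturbances can hide $k$ until the relevant inputs lie far in the past.

In Family III the models are indexed by $k=1,\dots,M$. Two models have equal outputs and different states along the zero dynamics of their difference. These dynamics have order $2p$, and no two pairs share a zero. A linear memory has to track all of them.

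## 5 Conclusions

The bank of [1, 2] has the optimal order up to an asymptotic factor of two. That factor can be saved if one only asks for a loss bound that is independent of the model matrices. Saving asymptotically more can make the loss arbitrarily large.

These are worst-case statements. The coefficients in the examples grow with the prescribed loss $C$, and particular model sets may admit much smaller estimators.

### 5.1 Future work

Theorem 1 locates the threshold, but its loss bound grows exponentially when memory is limited at every step. Suppose one requires both a limit at every step and a loss independent of the horizon. Our results then place the leading coefficient of $Mn$ between $1/2$ and $1$, and we have not determined it. Our lower bounds also use two outputs, so the single-output case remains open.

# Appendix

## A Proofs of the upper bounds

### A.1 Proof strategy

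We first compare $\gamma_N^\star$ with a quantity defined by two runs, and attach a linear filter to each pair of models. For the active model $i$, the states of all filters involving $i$ lie near a subspace of dimension $n$. Every filter belongs to two models, and a trace estimate turns this double counting into an approximating subspace of dimension about $Mn/2$. We round the filter states to that subspace, with tolerances adapted to the evidence against each model.

### A.2 Pairs of runs

Let $\Delta_N$ be the supremum of $|x_N-x_N'|$ over two runs, of equal or different models, with the same record and $E+E'\le1$.

If an estimator returns the same estimate on two runs, then
$$|x_N-x'_N|\le\gamma_N(\mu)\big(\sqrt E+\sqrt{E'}\big).\tag{6}$$
On the other hand, the final state of a least-energy run consistent with the record is an estimate with error at most $\Delta_N\sqrt{2E}$. Hence
$$\Delta_N/\sqrt2\le\gamma_N^\star\le\sqrt2\,\Delta_N.\tag{7}$$
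The left inequality is the pairwise lower bound of [1], expressed through runs.

**Lemma 1 (Pair filters).** *For each pair $i\ne j$ there is a filter*
$$\zeta^{ij}_{t+1}=\Psi_t^{ij}\zeta_t^{ij}+B_t^{ij}y_t,\qquad\zeta_0^{ij}=0\in\mathbb R^{2n},$$
*and there are matrices $G_t^{ij}$ and $J_t^{ij}$, where all objects except $J_t^{ij}$ are unchanged when $i$ and $j$ are swapped, such that*
$$\|\Psi^{ij}_t\|\le1,\qquad G_t^{ij}J_t^{ij}=I_n,\qquad\|G_t^{ij}\|\le\Delta_t.$$
*Every run of model $i$ of length $t$ satisfies $|\zeta_t^{ij}-J_t^{ij}x_t|\le\sqrt E$.*

*Proof.* For $i<j$, run the two models side by side and add their outputs. The combined system has state $X=(x,x')$ and block-diagonal dynamics, prior and process weight. Its measurement weight is $R_i+R_j$, because
$$\min_{v+v'=\bar v}\big(|v|^2_{R_i^{-1}}+|v'|^2_{R_j^{-1}}\big)=|\bar v|^2_{(R_i+R_j)^{-1}}.$$
Let $\breve X_t$ and $\Sigma_t\succ0$ be its estimate and Riccati matrix from (2). Set
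$$\zeta_t^{ij}=\Sigma_t^{-1/2}\breve X_t,\qquad\begin{bmatrix}J_t^{ij}&J_t^{ji}\end{bmatrix}=\Sigma_t^{-1/2},\qquad G_t^{ij}=\begin{bmatrix}I&I\end{bmatrix}\Sigma_t^{1/2}.$$
The first line of (2) gives $\|\Psi_t^{ij}\|\le1$. A run of model $i$ is a run of the combined system with state $(x_t,0)$ and no larger energy, so (3) gives the last claim.

Finally, by (3), any $X=(x,x')$ can be reached with zero combined output and energy $|X|^2_{\Sigma_t^{-1}}$. Negating the second component yields two runs with equal records, ending in $x$ and $-x'$. Thus $|x+x'|\le\Delta_t|\Sigma_t^{-1/2}X|$, which is the bound on $G_t^{ij}$. ∎

*Proof of Theorem 4(i).* Store the $\binom M2$ pair filters and put $\hat x^{ij}=G_N^{ij}\zeta_N^{ij}$. Choose $\ell$ to minimize the diameter of $\{\hat x^{\ell j}:j\ne\ell\}$, and return any point of this set.

If $i$ is active, every $\hat x^{ij}$ is within $\Delta_N\sqrt E$ of $x_N$. The selected set therefore has diameter at most $2\Delta_N\sqrt E$. It also contains one of the points $\hat x^{ij}$. The error is at most $3\Delta_N\sqrt E$, and (7) completes the proof. ∎

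### A.3 Rounding

Consider families $\eta=(\eta^{ij})_{i\ne j}$ with $\eta^{ij}=\eta^{ji}\in\mathbb R^{2n}$. Call positive numbers $\omega=(\omega_{ij})_{i\ne j}$ *balanced* if, for all but at most one $i$, we have $\omega_{ij}\ge\omega_{ji}$ for every $j\neq i$.

**Lemma 2 (Rounding).** *Fix $t$. For each balanced $\omega$ there is a linear map $\Phi_t(\omega)$ on such families, of rank at most $\frac12(M+1)(n+1)$, with the following property. If vectors $\check x_1,\dots,\check x_M$ satisfy $|\eta^{ij}-J_t^{ij}\check x_i|\le\beta\omega_{ij}$ for all $i\ne j$, then*
$$|(\Phi_t(\omega)\eta-\eta)^{ij}|\le(\kappa-1)\beta\omega_{ij}\quad\text{for all }i\ne j.$$
*The map $\omega\mapsto\Phi_t(\omega)$ is continuous, semialgebraic and invariant under positive scaling.*

*Proof.* Work in the Euclidean space with one copy of $\mathbb R^{2n}$ for each *ordered* pair $(i,j)$, $i\neq j$. Let $\mathcal E\eta=(\eta^{ij}/\omega_{ij})_{i\ne j}$, and let $U$ be the range of the injective map $\mathcal E$. Let $V_i$ consist of the vectors with components $J_t^{ij}x/\omega_{ij}$ at the positions $(i,j)$, $j\ne i$, and zeros elsewhere, where $x\in\mathbb R^n$. The spaces $V_i$ are mutually orthogonal and have dimension $n$. Put $V=\bigoplus_iV_i$ and
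$$\Pi=\Pi_U\Pi_V\Pi_U,$$
where $\Pi_U$ and $\Pi_V$ are the orthogonal projections. The eigenvalues of $\Pi$ lie in $[0,1]$.

The space $U$ splits orthogonally over unordered pairs. For $v\in V_i$ this gives
$$|\Pi_Uv|^2=\sum_{j\ne i}\frac{\omega_{ij}^{-2}}{\omega_{ij}^{-2}+\omega_{ji}^{-2}}\,|v^{ij}|^2.$$
By balance, this is at most $|v|^2/2$ for all but at most one $i$. Summing over orthonormal bases of the $V_i$ yields
$$\operatorname{tr}\Pi\le(M-1)n/2+n=(M+1)n/2.$$
So at most $\frac12(M+1)(n+1)$ eigenvalues exceed $n/(n+1)$.

Let $\varphi(s)=((n+1)s-n)_+$ and $\Phi_t(\omega)=\mathcal E^{-1}\varphi(\Pi)\mathcal E$. This is well defined because the range of $\varphi(\Pi)$ lies in $U$, and it has the stated rank bound and regularity. On $[0,1]$ we have $(1-\varphi(s))^2\le(n+1)(1-s)$. For $v=\mathcal E\eta\in U$ it follows that
$$|v-\varphi(\Pi)v|^2\le(n+1)\,v^\top(I-\Pi)v=(n+1)\operatorname{dist}(v,V)^2\le(n+1)M(M-1)\beta^2.$$
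Taking the component $(i,j)$ proves the claim. ∎

### A.4 Proof of Theorem 1

**The recursion.** Put $\beta_t=\kappa^{|\mathcal T\cap[1,t]|}$. Choose $\epsilon_t>0$ so that $\epsilon_t|y_t|\le\sqrt E$ for all runs of length $t+1$. This is possible because the weights are positive definite.

The estimator maintains approximate filter states $\eta^{ij}$, numbers $r_i$ and tolerances $\omega_{ij}$. All of them are zero initially and remain zero as long as the record is zero. Otherwise, the step from $t$ to $t+1$ is
$$\begin{aligned}
\bar\eta^{ij}&=\Psi_t^{ij}\eta^{ij}+B_t^{ij}y_t,\\
r_i^+&=\max\Big\{r_i,\ \epsilon_t|y_t|,\ \min_x\max_{j\ne i}\big(|\bar\eta^{ij}-J_{t+1}^{ij}x|-(\beta_t-1)\omega_{ij}\big)\Big\},\\
\chi_i&=\min\Big\{1,\ \big(\min_{j\ne i}r_j^+/r_i^+-1\big)_+\Big\},\\
\omega_{ij}^+&=\chi_i\max\{\omega_{ij},r_i^+\}+(1-\chi_i)(r_i^++r_j^+),\\
\eta^+&=\begin{cases}\Phi_{t+1}(\omega^+)\bar\eta,&t+1\in\mathcal T,\\ \bar\eta,&t+1\notin\mathcal T.\end{cases}
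\end{aligned}$$
The minimum over $x$ is attained because $J_{t+1}^{ij}$ is injective. A nonzero record makes every $r_i^+$ positive.

**Invariants.** We claim that at every time $t$:

(a) $r_i\le\sqrt E$ for every run of model $i$ that produces the observed record.

(b) $r_i\le\omega_{ij}\le r_i+r_j$ and $\min_{j\neq i}\omega_{ij}\le3r_i$. Moreover, $\omega_{ij}=r_i+r_j$ unless $i$ is the unique minimizer of $r$.

(c) $|\eta^{ij}-\zeta_t^{ij}|\le(\beta_t-1)\omega_{ij}$ for all $i\neq j$.

(d) There are vectors $\check x_i$ with $|\eta^{ij}-J_t^{ij}\check x_i|\le\beta_t\omega_{ij}$ for all $i\ne j$.

These hold for the empty record and for zero records. Assume them at time $t$. Since $\|\Psi_t^{ij}\|\le1$,
$$|\bar\eta^{ij}-\zeta^{ij}_{t+1}|\le(\beta_t-1)\omega_{ij}.\tag{8}$$
Insert $x=x_{t+1}$ in the definition of $r_i^+$. By (8) and Lemma 1, the third term is at most $\sqrt E$. So are the first two, which proves (a).

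For (b), the definition gives $\max\{\omega_{ij},r_i^+\}\le\omega_{ij}^+\le r_i^++r_j^+$. Also, $\chi_i>0$ only if $i$ is the unique minimizer of $r^+$. If $\chi_i=1$, then any $j$ with $\omega_{ij}\le3r_i$ has $\omega^+_{ij}\le3r_i^+$. If $\chi_i<1$, then some $j\neq i$ has $r_j^+<2r_i^+$, and again $\omega_{ij}^+\le3r_i^+$. This proves (b), which implies that $\omega^+$ is balanced.

Let $\check x_i$ attain the minimum in the definition of $r_i^+$. Then
$$|\bar\eta^{ij}-J_{t+1}^{ij}\check x_i|\le r_i^++(\beta_t-1)\omega_{ij}\le\beta_t\omega_{ij}^+.\tag{9}$$
If $t+1\notin\mathcal T$, then (8) and (9) give (c) and (d). If $t+1\in\mathcal T$, Lemma 2 adds at most $(\kappa-1)\beta_t\omega^+_{ij}$ to both bounds. This gives (c) and (d) with $\beta_{t+1}=\kappa\beta_t$.

**The gain.** At time $N$, choose $\ell$ minimizing $r_\ell$ and return a vector $\check x_\ell$ as in (d). Let $i$ be the active model.

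If $i\ne\ell$, then $\omega_{i\ell},\omega_{\ell i}\le2\sqrt E$ by (a) and (b). Lemma 1, (c) and (d) give
$$|J_N^{i\ell}x_N-J_N^{\ell i}\check x_\ell|\le\sqrt E+(\beta_N-1)\omega_{i\ell}+\beta_N\omega_{\ell i}\le4\beta_N\sqrt E.$$
If $i=\ell$, choose $j$ with $\omega_{ij}\le3\sqrt E$. Then
$$|J_N^{ij}(x_N-\check x_i)|\le\sqrt E+(2\beta_N-1)\omega_{ij}\le6\beta_N\sqrt E.$$
Applying $G_N^{i\ell}$ or $G_N^{ij}$ bounds the gain by $6\beta_N\Delta_N\le9\beta_N\gamma_N^\star$.

**The order.** Put $s_j=\sum_{i\ne j}\omega_{ij}$. By (b), at most one term in each sum is not determined by $r$. Hence $(r,s)\in\mathbb R^{2M}$ determines $\omega$, and the positive $\omega$ allowed by (b) form a semialgebraic set of dimension at most $2M$.

Let $t\in\mathcal T$. The union of the ranges of $\Phi_t(\omega)$ over this set is a semialgebraic cone of dimension at most
$$d'=\lfloor(M+1)(n+1)/2\rfloor+2M.$$
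By Lemma 4 in Appendix C, some matrix $L_t$ with $d'$ rows is injective on each of these ranges. Store $\xi_t=(r,s,L_t\eta)$ if $t\in\mathcal T$, and $\xi_t=(r,s,\eta)$ otherwise. In both cases $\xi_t$ determines $(r,\omega,\eta)$. It therefore determines the estimate and, together with $y_t$, the next state $\xi_{t+1}$.

It remains to check continuity. By induction, all variables are positively homogeneous of degree one in the record and continuous at nonzero records. Homogeneity then gives continuity at zero. Since $r_i\ge\max_{\tau<t}\epsilon_\tau|y_\tau|$, Lemma 5 provides continuous updates $f_t$. ∎

## B Proofs of the lower bounds

### B.1 Common estimates

Let $z_t^k[u]$ solve $z_{t+1}=A_kz_t+bu_t$ with $z_0=0$. Any scalar sequence $u$ generates a run with $x_t=(u_t,\Lambda z_t^k[u])$, by taking $x_0=(u_0,0)$ and $w_t=(u_{t+1},0)$. With unit weights its energy is at most $\sum u_t^2+\sum|v_t|^2$. The same holds for the stationary prior, which has the form $\operatorname{diag}(1,P')$ because the first row of $F_k$ vanishes.

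In the rest of this subsection we consider Families I and II, and put $\bar M=\lfloor M/2\rfloor$. For $u\in\mathbb R^D$, let $Y(u)$ be the record $y_t=(\Lambda u_t,0)$, $0\le t<D$.

**Lemma 3 (Confusable runs).** *Suppose that $|u|,|u'|\le1$ and that $Y(u)$ and $Y(u')$ lead to the same $\xi_D$. Extend $e=(u-u')/2$ by zeros. Then, for all $k\le\bar M$ and $N\ge D+p$,*
$$\gamma_N(\mu)\ge\Lambda|z_N^k[e]|/W.$$
*The constant $W$ is independent of $u,u',N$ and $\Lambda$. With $D$ as in Theorems 2 and 3, respectively, $W=O(\lambda^{\bar M})$ in Family I and $W=O(1)$ in Family II.*

*Proof.* Let $\bar u=(u+u')/2$. Append to both $u$ and $u'$ the same $p$ inputs, namely those that steer $z_D^k[\bar u]$ to zero, and then append zeros. For $t\ge D+p$ we have
$$z_t^k[u]=z_t^k[e],\qquad z_t^k[u']=-z_t^k[e].$$
Drive model $(k,+)$ with $u$ and model $(k,-)$ with $u'$. In both runs take $v^{(1)}=0$. Let $v^{(2)}_t$ cancel the second output for $t<D+p$ and vanish afterwards.

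The two records begin with $Y(u)$ and $Y(u')$, and they coincide from time $D$ on. The estimates at time $N$ are therefore equal, while the states differ by $2\Lambda|z_N^k[e]|$ in norm. If $W^2$ bounds both energies, (6) gives the claim.

All disturbances vanish after time $D+p$. In Family II the coefficients of $a_k$ are $O(1)$, so $W=O(1)$. In Family I, $D=\bar Mp$ and
$$z^k_{t+p}[u]=k\lambda z_t^k[u]+(u_t,\dots,u_{t+p-1})^\top.\tag{10}$$
The cancelled outputs are, up to sign, the entries of $z_0,z_p,\dots,z_D$, which are $O(\lambda^{\bar M-1})$. The appended inputs are the entries of $-k\lambda z_D^k[\bar u]$, which are $O(\lambda^{\bar M})$. ∎

The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^D$ to $\mathbb R^d$, $d<D$, takes the same value at some antipodal pair. For a continuous estimator with $d_D<D$, Lemma 3 thus applies with $u'=-u$ and $|e|=1$.

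To bound $\gamma_N^\star$ we use (7). Consider two runs with unit weights, of models $(k,\sigma)$ and $(l,\sigma')$, with equal records and $E+E'\le1$. All disturbances, and hence all $u_t$ and $u'_t$, have norm at most one. We will always choose
$$\Lambda\ge\max_k\sum_{s=0}^N\|A_k^s\|.\tag{11}$$
By (5), $|u_t-u_t'|\le2/\Lambda$ for $t<N$. Also $|z_0-z_0'|\le2/\Lambda$. So (4) and (11) give
$$|z_N-z'_N|\le4\qquad\text{if }k=l.\tag{12}$$
The case $k\ne l$ is treated separately for each family.

### B.2 Proof of Theorem 2 and Remark 1

Take Family I and two runs as above with $k\ne l$. For $t\le N-p$, (4) and (11) give
$$z_{t+p}=k\lambda z_t+O(1),\qquad(y_t^{(2)},\dots,y^{(2)}_{t+p-1})^\top=\sigma z_t+O(1),$$
and likewise for the second run. Put $t=N-2p$ and compare the last two blocks of $p$ outputs. Since $\lambda\ge1$,
$$\sigma z_t-\sigma'z_t'=O(1),\qquad k\sigma z_t-l\sigma'z_t'=O(1).$$
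As $k\ne l$, both $z_t$ and $z_t'$ are $O(1)$. Hence $z_N,z_N'=O(\lambda^2)$. Together with (12) and (7), this gives
$$\gamma_N^\star=O(\Lambda\lambda^2).$$

Next, split $e\in\mathbb R^D$ into consecutive blocks $e^{(0)},\dots,e^{(\bar M-1)}\in\mathbb R^p$. By (10),
$$z_D^k[e]=\sum_{j=0}^{\bar M-1}k^j\lambda^je^{(\bar M-1-j)}.$$
The Vandermonde matrix $(k^j)$, $1\le k\le\bar M$, $0\le j<\bar M$, is invertible. So some $k\le\bar M$ has $|z_D^k[e]|\gtrsim|e|$. Since $(N-D)/p$ is an integer that is at least $\bar M+3$, this $k$ has $|z_N^k[e]|\gtrsim\lambda^{\bar M+3}|e|$. Lemma 3 now gives
$$\gamma_N(\mu)\gtrsim\Lambda\lambda^3|e|\gtrsim\lambda|e|\,\gamma_N^\star.\tag{13}$$
Here $|e|=1$. Choosing $\lambda$ large and then $\Lambda$ according to (11) proves the theorem.

For Remark 1, divide all runs in Lemma 3 by $W$, so that their energies are at most one. The states reached from the records $Y(u)/W$ partition the unit ball of $\mathbb R^D$ into at most $2^B$ sets. By comparing volumes, one of these sets contains two points at distance at least $\frac12 2^{-B/D}$. The calculation leading to (13) shows that one of the two corresponding runs has error $\gtrsim\lambda2^{-B/D}\gamma_N^\star$. ∎

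### B.3 Proof of Theorem 3

Take Family II and $\Lambda\ge\max_k\sum_{s\ge0}\|A_k^s\|$, which is finite for $\rho<1$.

**The optimal level.** First use unit weights, and consider two runs as in B.1 with $k\ne l$. For every $\rho\in[\frac12,1]$ the polynomials $a_k$ and $a_l$ are coprime. Hence the pair
$$\big(\operatorname{diag}(A_k,A_l),\ [\,\sigma h\ \ {-\sigma'h}\,]\big)$$
is observable. By compactness, the inverse of its observability matrix is $O(1)$, uniformly in $\rho$.

The vector $(z_t,z_t')$ follows this system with inputs and outputs of size $O(1)$. Extend it by zero to negative times, treating the initial state as an input at time $-1$. Reconstruction from the last $2p$ steps gives $z_N,z_N'=O(1)$. With (12), $\Delta_N=O(\Lambda)$ uniformly in $N$.

Now let $P_i$ be the stationary solution. As $F_i$ is stable, the iterates $P_{s,i}$ of (2) started from $I$ converge to $P_i$. By (3), a run with unit weights can reach any $x$ in $s$ steps, with zero output and energy $|x|^2_{P_{s,i}^{-1}}\to|x|^2_{P_i^{-1}}$. Prefixing such segments to two runs with stationary priors, and letting $s\to\infty$, transfers the bound on $\Delta_N$. Thus $\sup_N\gamma_N^\star=O(\Lambda)$.

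**Growth.** Set $\rho=1$ temporarily, and let $e\in\mathbb R^D$ be a unit vector. The transform of the sequence $hz_t^k[e]$ is
$$\frac{\tilde e(q)}{q^{D-1}a_k(q)},\qquad\tilde e(q)=\sum_{t=0}^{D-1}e_tq^{D-1-t}.$$
Suppose that, for every $k\le\bar M$, its poles on the unit circle were at most simple. Then $\tilde e$ would have at least $\bar M(2\nu-2)\ge D$ zeros, counted with multiplicity. This is impossible for a nonzero polynomial of degree less than $D$. So for some $k\le\bar M$ there is a multiple pole on the unit circle, and $z_t^k[e]$ is unbounded.

Given $C'$, each unit vector $e$ therefore has $k\le\bar M$ and $N\ge D+p$ with $|z_N^k[e]|>C'$. This inequality persists under small changes of $(e,\rho)$. By compactness of the sphere, one $\rho<1$ works for all $e$, with $k$ and $N$ depending on $e$. Fix that $\rho$, and then fix $\Lambda$.

If $d_\tau<D$, prefix $\tau-D$ zero steps to the runs of Lemma 3, which leaves their energies unchanged. The Borsuk–Ulam theorem then gives
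$$\sup_N\gamma_N(\mu)\gtrsim C'\Lambda\gtrsim C'\sup_N\gamma_N^\star.$$
Taking $C'$ large completes the proof. ∎

### B.4 Proof of Theorem 4(ii)

Take Family III and put $\pi_{ij}=a_ia_j+\frac12$ for $i\ne j$. The quadratic $(s-\alpha_i)(s-\alpha_j)+\frac12$ has two nonreal roots of squared modulus $\alpha_i\alpha_j+\frac12\in(0,1)$. Different unordered pairs give different monic real quadratics, and hence disjoint sets of roots. Substituting $s=q^p$ shows that the $\pi_{ij}$, $i<j$, are pairwise coprime, with all roots nonzero and inside the unit disc. Their degrees sum to $D$.

**The optimal level.** Consider runs of models $i$ and $j$ with equal records and $E+E'\le1$. By (5), $u_t-u_t'=O(1/\Lambda)$ for $t<N$. If $i=j$, stability gives $z_N-z_N'=O(1/\Lambda)$. If $i\ne j$, equality of the second outputs gives
$$u_t=-\frac{h(z_t-z_t')}{2(\alpha_i-\alpha_j)}+O(1/\Lambda).$$
Insert this in (4) for both runs. Then $(z_t,z_t')$ follows a linear system whose initial state and inputs are $O(1/\Lambda)$. Its characteristic polynomial is
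$$a_ia_j\Big(1+\frac{1/a_i-1/a_j}{2(\alpha_i-\alpha_j)}\Big)=\pi_{ij}.$$
This system is stable, so $z_N,z_N'=O(1/\Lambda)$. By (7), $\gamma_N^\star=O(1)$ uniformly in $N$ and $\Lambda$.

**The estimator.** If the memory is linear and $d_D<D$, there is a unit vector $e\in\mathbb R^D$ such that the record $y_t=(0,e_t)$, $t<D$, gives $\xi_D=0$. Extend $e$ by zeros. For $i<j$, let $u^{ij}$ be the response to $e$ of the proper stable filter
$$\Big(2\alpha_i+\frac1{a_i}-2\alpha_j-\frac1{a_j}\Big)^{-1}=\frac{a_ia_j}{2(\alpha_i-\alpha_j)\pi_{ij}}.$$
Drive both models $i$ and $j$ with $u^{ij}$, and take $v=0$. The energies are $O(1)$, and the records differ by $(0,\Lambda e_t)$. By linearity they give the same $\xi_D$, and they coincide afterwards. For $N\ge D$ the estimates are therefore equal, while
$$h(z_N-z_N')=-2(\alpha_i-\alpha_j)u_N^{ij}.$$
By (6), $\gamma_N(\mu)\gtrsim\Lambda|u_N^{ij}|$.

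The polynomial $\tilde e$, defined as in B.3, is nonzero and has degree less than $D$. So some $\pi_{ij}$ does not divide it. Since $\pi_{ij}$ is coprime to $q\,a_ia_j$, the transform of $u^{ij}$ has a nonzero pole. Hence $u_N^{ij}\ne0$ for some $N\ge D$. By compactness of the sphere, there is $N_0(M,n)$ such that
$$\max_{i<j}\ \max_{D\le N\le N_0}|u_N^{ij}|\gtrsim1$$
for all unit vectors $e$. The loss at some $N\le N_0$ is thus $\gtrsim\Lambda$, and $\Lambda$ is arbitrary. ∎

## C Lemmata

Both lemmas are standard. We use two facts about semialgebraic sets [13]: projections do not increase dimension, and the dimension of a family is at most that of its base plus the largest dimension of a fiber.

**Lemma 4 (Generic projection).** *Let $Z\subseteq\mathbb R^k$ be a semialgebraic cone of dimension at most $d$. Some $L\in\mathbb R^{d\times k}$ satisfies $Lv\ne0$ for all nonzero $v\in Z$. In particular, $L$ is injective on every subspace contained in $Z$.*

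*Proof.* The unit vectors in $Z$ form a set of dimension at most $d-1$. Each of them is annihilated by a space of matrices of dimension $d(k-1)$. The matrices that fail therefore form a set of dimension at most $dk-1$. ∎

**Lemma 5 (Continuous updates).** *Let $S_t:\mathbb R^{mt}\to\mathbb R^{d_t}$ be continuous, with $|S_t(y)|\to\infty$ as $|y|\to\infty$. Suppose that $S_{t+1}(y_{[0:t]})$ is determined by $(S_t(y_{[0:t-1]}),y_t)$. Then $S_{t+1}=f_t(S_t,y_t)$ for a continuous map $f_t$ defined on all of $\mathbb R^{d_t}\times\mathbb R^m$.*

*Proof.* The map $y_{[0:t]}\mapsto(S_t,y_t)$ is continuous and proper. It is therefore a quotient map onto a closed set, and $S_{t+1}$ induces a continuous map on that set. The Tietze extension theorem extends this map to the whole space. ∎
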